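# Tracking Nash equilibria of non-monotone games by adding relay nodes to the ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) for Nash equilibrium tracking has been studied on a given graph and under monotonicity. We keep the iteration unchanged and ask which games it can track when the graph may contain relays, that is, nodes with no action and no cost. Actions are scalar and unconstrained, and each cost is convex in the player's own action. Suppose that the pseudo-gradient $F$ is $\ell$-Lipschitz, changes at a bounded rate in time, and that $F+\tau\,\mathrm{id}$ multiplies distances by at least $\mu>0$ for every $\tau\ge0$. We show that every connected graph of $N$ players admits relays and a penalty with which the ADMM globally tracks all such games, with an asymptotic error at most proportional to the sampling interval. For this, $(Ne^{\ell/\mu})^{O(1)}$ nodes suffice, and $e^{\Omega(\ell/\mu)}$ nodes are necessary when $N\ge3$. We also characterize the nonsingular quadratic games with strictly convex own costs that some network tracks for all small penalties. For three players we obtain an explicit criterion covering all penalties.

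**Keywords:** non-monotone games, Nash equilibrium tracking, ADMM, network design

**Classification:** 90C33, 91A10, 68W15

## 1. INTRODUCTION

In distributed Nash equilibrium (NE) tracking, players with changing costs exchange estimates with their neighbors once per sampling interval $h$. Ma, Yang and Chen [9] proposed an ADMM for this task. They stated an $O(h)$ error bound under a cocoercivity assumption that makes the game monotone. A linearized ADMM was analyzed in [14] for static strongly monotone games. For time-varying strongly monotone games, prediction gives an $O(h^2)$ error [4], and coupling constraints are treated in [2]. Gadjov and Pavel [6] went beyond monotonicity with continuous-time dynamics for static hypomonotone, inverse Lipschitz games.

In these works the graph is an obstacle to be overcome. However, the iteration of [9] carries estimates by a weakly damped wave equation, so the graph also acts as a filter. This suggests a question that, to our knowledge, has not been asked: *can the choice of graph enlarge the class of games that this ADMM tracks, and how large must the graph be?*

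Several earlier ideas are related. Virtual nodes have been used to accelerate the ADMM in convex optimization [8]. Memory can stabilize linear systems with eigenvalues in the unstable half-plane [11]. Toonsi and Shamma [16] locally stabilize any isolated completely mixed equilibrium by higher-order dynamics designed for that game. We cannot design the dynamics, only an unweighted graph and one penalty. Our proofs borrow the simulation of a damper by many oscillators [3], the use of time-shifted copies of a static inequality [17], and the homotopy argument of [12].

Our contributions are as follows.

- On any connected graph, locally simulated relays make the ADMM track all games satisfying Assumptions 2 and 3 below, from all initial estimates (Theorem 3.5). These include all Lipschitz uniform P-games with a bounded rate of change.
- For fixed $N\ge3$ and large $\kappa=\ell/\mu$, the smallest network that handles this whole class has $e^{\Theta(\kappa)}$ nodes (Theorems 3.5 and 3.6).
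- For nonsingular quadratic games with positive own curvatures, we determine exactly when some network works for all small penalties (Theorem 3.7). With three players, a spectral condition is necessary and sufficient even when every penalty is allowed (Corollary 3.8). With four players, networks track games that violate this condition.

Section 2 formulates the problem, Section 3 contains the results, and Section 4 gives two examples. Section 5 concludes. The main estimate is proved in the Appendix.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Basic notations

We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for the unit vectors, $\circ$ for the entrywise product and $\operatorname{adj}$ for the adjugate. Vectors and arrays of estimates carry the Euclidean norm, and operators carry the induced norm. The letter $C$ denotes absolute constants. The letter $C'$ denotes constants that may depend on the network, the penalty and the class of games.

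For a sequence $(x_k)_{k\ge1}$, let $\hat x=\sum_kx_k\zeta^k$ and $\|x\|_r^2=\sum_kr^{2k}\|x_k\|^2$. A rational function is *stable* if it has no pole in $|\zeta|\le1$. By Parseval's identity, for $r>1$ close to $1$, its gain in $\|\cdot\|_r$ is at most its maximum on $|\zeta|=r$. We put
$$s=1-\zeta,\qquad \sigma=\tfrac12(s+1/s).$$
For $|\zeta|\le1$ and $\zeta\ne1$, we have $\operatorname{Re}s>0$, $\operatorname{Re}(1/s)\ge\frac12$ and $\operatorname{Re}\sigma\ge\frac14$.

### 2.2. Graph theory

There are $N\ge2$ players, who communicate over a graph $\mathcal G$.

**Assumption 1.** The graph $\mathcal G$ is undirected and connected.

Let $d_i$ be its degrees and $m=\sum_id_i$. Let $D_0,L_0,Q_0$ be its degree matrix, Laplacian and signless Laplacian. Let $\lambda$ be the smallest positive eigenvalue of $D_0^{-1/2}L_0D_0^{-1/2}$. Then $N^{-3}\le\lambda\le2$ by [5, Lemmas 1.7 and 1.9].

A *network* $\mathcal H$ is a finite connected simple graph whose $V$ nodes include the players. Its other nodes are *relays*. We denote its adjacency and degree matrices by $A$ and $D$, and put $L=D-A$, $Q=D+A$ and $m_{\mathcal H}=\operatorname{tr}D$. Define
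$$G(s)=sQ+L/s,$$
and let $Z(s)$ be the block of $G(s)^{-1}$ indexed by the players. The Hermitian part of $G$ is positive definite for $|\zeta|\le1$, $\zeta\neq1$. Diagonalizing the normalized Laplacian gives
$$G(s)^{-1}=\frac{\mathbf 1\mathbf 1^T}{2m_{\mathcal H}s}+\mathcal R(s),\tag{1}$$
where $\mathcal R(s)=O(s)$ near $0$, and $0\preceq\mathcal R(s)\preceq sV^3I$ for $0<s\le1$.

### 2.3. Problem formulation

Player $i$ chooses $x_i\in\mathbb R$ and has cost $f_i^t(x)$, which is convex and differentiable in $x_i$. The pseudo-gradient is $F^t=(\partial_if_i^t)_i$. It is sampled at the times $t_k=kh$.

**Assumption 2.** Each $F^t$ is $\ell$-Lipschitz and satisfies, for some fixed $\mu>0$,
$$\|F^t(x)-F^t(y)+\tau(x-y)\|\ge\mu\|x-y\|\qquad\text{for all }x,y\text{ and }\tau\ge0.\tag{2}$$

**Assumption 3.** $\|F^t(x)-F^{t'}(x)\|\le c_0|t-t'|$ for all $x,t,t'$.

Put $\kappa=\ell/\mu\ge1$. By (2), $F^t$ is injective and proper, so it is onto by invariance of domain. Its zero $x^*(t)$ is the unique NE, and $x^*$ is $(c_0/\mu)$-Lipschitz.

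For $F^t\in C^1$, Hadamard's global inverse theorem shows that (2) is equivalent to $\|(DF^t(x)+\tau I)^{-1}\|\le1/\mu$ for all $x$ and $\tau\ge0$. It thus excludes, uniformly, eigenvalues in $(-\infty,0]$. Condition (2) holds in each of the following cases:

- $F^t$ is $\mu$-strongly monotone.
- $F^t$ is a uniform P-function, that is, $\max_i\Delta x_i\Delta F_i\ge\mu\|\Delta x\|^2$.
- $\langle\Delta F,\Delta x\rangle\ge-\nu\|\Delta x\|^2$ and $\|\Delta F\|\ge\gamma\|\Delta x\|$ with $0\le\nu<\gamma$, as in [6]. Here $\mu^2=\gamma^2-\nu^2$.

Each node $v$ keeps an estimate $x_k^v\in\mathbb R^N$. We say that the algorithm *tracks* a class of games if there are $C'$ and $r>1$ such that
$$\max_v\|x_k^v-x^*(t_k)\|\le C'\Big(r^{-k}\max_v\|x_0^v-x^*(0)\|+c_0h\Big)\tag{3}$$
for all games in the class, all initial estimates, and all $k$ and $h$.

## 3. MAIN RESULTS

### 3.1. Algorithm and network design

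**Algorithm 3.1** (the ADMM of [9] on $\mathcal H$, with penalty $c>0$). Set $w_0^v=0$. For $k=0,1,\dots$, each node $v$ computes
$$2\deg(v)\,x_{k+1}^v+c^{-1}F_v^{t_{k+1}}(x_{k+1}^v)\,\mathbf e_v=\sum_{u\sim v}(x_k^v+x_k^u)-w_k^v,$$
$$w_{k+1}^v=w_k^v+\sum_{u\sim v}(x_{k+1}^v-x_{k+1}^u).$$
Relays omit the term containing $F$.

These are equations (6), (9), (10) and (12) of [9], with $cw^i=\sum_j(\alpha^{ij}+\beta^{ji})$. The first equation has a unique solution by convexity.

Let $X_k$ have rows $X_k^v=x_k^v-x^*(t_k)$. Put $F_k(y)=F^{t_k}(x^*(t_k)+y)$ and $g_k=(F_{k,i}(X_k^i))_i$. Let $\operatorname{Diag}(g)$ be the $V\times N$ array with $g_i$ in position $(i,i)$ and zeros elsewhere. The algorithm becomes
$$G\hat X+c^{-1}\operatorname{Diag}(\hat g)=\hat U,\tag{4}$$
where $U_k=-2D\mathbf 1(x^*(t_k)-x^*(t_{k-1}))^T$, with $QX_0$ added when $k=1$. For an arbitrary input $U$, equation (4) determines $X$ uniquely and causally.

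We use two kinds of relays. A *link* between $u$ and $v$ is a new node adjacent to both. A *$j$-broom* at $v$ is a new node adjacent to $v$ and to $j$ new leaves.

Each edge contributes to $G$ a $2\times2$ block with diagonal entries $2\sigma$ and off-diagonal entries $s-1/s$, whose square is $4\sigma^2-4$. Eliminating the new nodes by a Schur complement therefore leaves the contributions
$$\text{link: }\begin{pmatrix}\sigma+1/\sigma&1/\sigma-\sigma\\1/\sigma-\sigma&\sigma+1/\sigma\end{pmatrix},\qquad j\text{-broom: }\frac{2(j+1)\sigma}{\sigma^2+j}.\tag{5}$$

**Lemma 3.2.** Let $0\le\varphi(\xi)\le\Gamma\min(1,\Xi^2/\xi^2)$ be continuous, and put $\psi_j=\frac2\pi\int_{\sqrt{j-1}}^{\sqrt j}\varphi$. For $\operatorname{Re}\sigma\ge\frac14$,
$$\Big|\sum_{j=1}^n\frac{\psi_j\sigma}{\sigma^2+j}-\frac2\pi\int_0^\infty\frac{\sigma\varphi(\xi)}{\sigma^2+\xi^2}\,d\xi\Big|\le C\Gamma\Big(\frac1{|\sigma|}+\frac{\Xi^2}{\sqrt n}\Big).$$
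For $\varphi=\beta/(\beta^2+\xi^2)$ with $\beta>0$, the integral term equals $1/(\sigma+\beta)$.

*Proof.* The kernel $\sigma/(\sigma^2+\xi^2)=\frac12\sum_\pm(\sigma\pm i\xi)^{-1}$ has modulus at most $4$. This bounds the contribution of $\xi>\sqrt n$.

For $\xi\in[\sqrt{j-1},\sqrt j]$, we have $\sqrt j-\xi\le\min(1,1/\xi)$ and $|\sigma\pm i\xi|\le5|\sigma\pm i\sqrt j|$. The remaining error is thus at most
$$C\Gamma\int_{\mathbb R}\min(1,1/|\xi|)\,|\sigma+i\xi|^{-2}\,d\xi .$$
The range $|\xi|\le|\sigma|/2$ contributes at most $4/|\sigma|$ to this integral, and its complement at most $8\pi/|\sigma|$. The last assertion follows by partial fractions. □

We now design the network. Dividing the costs and the penalty by $\ell$, we may assume $\ell=1$. Let $K=\lceil C_0\kappa\rceil$, where the absolute constant $C_0\ge96$ is fixed in the Appendix. Let $R$ be the least power of two with $R\ge2^Km^2/\lambda^2$, and put $R_p=2^pR$. Define
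$$\rho_0(\sigma)=\frac1K\sum_{p=1}^K\frac{\sigma}{\sigma+R_p},\qquad T_0=\frac1{\rho_0}-1.$$

The function $\rho_0$ increases between its poles. Its zeros are therefore $0$ and points $-\beta_p$ with $R_p<\beta_p<R_{p+1}$, for $1\le p<K$. Hence
$$T_0=\frac{\alpha_0}{\sigma}+\sum_{p=1}^{K-1}\frac{\alpha_p}{\sigma+\beta_p},\qquad KR\le\alpha_0\le2KR,\qquad0<\alpha_p\le K\beta_p.$$
The last bound follows from $1/\alpha_p=\rho_0'(-\beta_p)\ge R_p/(K(\beta_p-R_p)^2)\ge1/(KR_p)$.

Take $\psi_j$ from Lemma 3.2 for
$$\varphi(\xi)=\sum_{p\ge1}\frac{\alpha_p\beta_p}{\beta_p^2+\xi^2}\le K^2\min(1,R_K^2/\xi^2),$$
and set
$$n=R_K^8,\qquad c=\frac1{Kmn^2},\qquad M=\Big\lceil\frac{\alpha_0}{2cm}\Big\rceil,\qquad n_j=\Big\lceil\frac{\psi_j}{2cm(j+1)}\Big\rceil .$$
The network $\mathcal H(\mathcal G,\kappa)$ is obtained by replacing every edge of $\mathcal G$ by $M$ links, and attaching $d_in_j$ $j$-brooms to player $i$ for each $j\le n$.

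Each player can simulate its brooms. Both endpoints of a link can simulate it from a common initial value. The algorithm then needs only one exchange of estimates per sampling instant, along the edges of $\mathcal G$.

### 3.2. Convergence analysis

We begin with quadratic games $F^t(x)=Jx-a(t)$, where $a$ is $c_0$-Lipschitz. Call $J$ *regular* if it is nonsingular and has a positive diagonal. Define
$$\chi_c(s)=\det\big(cI+J\circ Z(s)\big).$$

**Lemma 3.3.** Let $J$ be regular, and fix a network and a penalty $c>0$.

(a) If the iterates are bounded for $a=0$ and all initial estimates, then $\chi_c(s)\ne0$ for $|1-s|<1$.

(b) If $\chi_c(s)\neq0$ for $|1-s|\le1$, $s\ne0$, then the map $\hat U\mapsto\hat X$ is stable, and (3) holds.

*Proof.* Equation (4) gives
$$(I+c^{-1}J\circ Z)\,\hat g=\Big(\sum_jJ_{ij}(G^{-1}\hat U)_{ij}\Big)_i.\tag{6}$$

(a) Take $X_0=\mathbf 1x_0^T$. Since $G\mathbf 1=sQ\mathbf 1$, the right side of (6) is $(\zeta/s)Jx_0$. The series $\hat g$ converges for $|\zeta|<1$, and $x_0$ is arbitrary. So $cI+J\circ Z$ is onto for $0<|\zeta|<1$. At $\zeta=0$ it is a positive diagonal matrix.

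(b) By (4) and (6), the only possible pole in the closed disc is $s=0$. There, (1) and (6) give $\hat g=c\,\hat U^T\mathbf 1+O(s)$. This cancels the pole of $\hat X=G^{-1}(\hat U-c^{-1}\operatorname{Diag}(\hat g))$. A stable map has an exponentially decaying impulse response, which gives (3). □

For nonlinear games we need the following a priori estimate.

**Lemma 3.4.** Consider $\mathcal H(\mathcal G,\kappa)$ with the penalty above. For every $r>1$ close enough to $1$, there is $C'$ with the following property. Let $F_k$ be $1$-Lipschitz maps with $F_k(0)=0$ and
$$\|(1-\theta)(y-y')+\theta(F_k(y)-F_k(y'))\|\ge\frac{\|y-y'\|}{3\kappa}\qquad(0\le\theta\le1).\tag{7}$$
Suppose that $\sup_y\|F_{k+1}(y)-F_k(y)\|\le\varepsilon$, and that $F_k=F_{k_0}$ for $k\ge k_0$. Then every solution of (4) with $\|X\|_r<\infty$ satisfies
$$\|X\|_r\le C'(\|U\|_r+\varepsilon r^{k_0}).$$

*Proof.* See the Appendix. □

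**Theorem 3.5.** Under Assumption 1, Algorithm 3.1 on $\mathcal H(\mathcal G,\kappa)$, with $c=\ell/(Kmn^2)$, tracks the class of all games satisfying Assumptions 2 and 3. The constants in (3) depend only on $\mathcal G$, $\ell$ and $\mu$. The network has at most $(Ne^\kappa)^C$ nodes.

*Proof.* Let $\ell=1$. Fix $k_0$ and freeze the game after time $t_{k_0}$, which does not change $X_{k_0}$. The maps $F_k$ satisfy (7): use (2) for $\theta\ge\frac13$ and the Lipschitz bound for $\theta\le\frac13$. The other hypotheses of Lemma 3.4 hold with $\varepsilon=(1+\kappa)c_0h$. The same hypotheses hold for $F_k^\eta=\eta F_k+(1-\eta)\,\mathrm{id}$, for every $\eta\in[0,1]$.

Call $\eta$ *good* if, for the maps $F_k^\eta$, every input with $\|U\|_r<\infty$ gives $\|X\|_r<\infty$. For $\eta=0$ we have $J=I$ and $\chi_c=\prod_i(c+Z_{ii})$, where $\operatorname{Re}Z_{ii}>0$. By Lemma 3.3(b), $\eta=0$ is good when $r$ is close to $1$.

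Let $\eta$ be good, and let $|\eta'-\eta|\le c/(4C')$ with $C'$ from Lemma 3.4. A solution $X$ for $\eta'$ is a solution for $\eta$ with an additional input, whose norm at time $k$ is at most $\|X_k\|/(2C')$. Cut this additional input off after time $k$. The resulting solution has finite norm and agrees with $X$ up to time $k$. Writing $X^{[k]}$ for the truncation of $X$, Lemma 3.4 gives
$$\|X^{[k]}\|_r\le C'(\|U\|_r+\varepsilon r^{k_0})+\tfrac12\|X^{[k]}\|_r.$$
Thus $\eta'$ is good. After finitely many steps, $\eta=1$ is good.

The actual input satisfies $\|U\|_r\le C'(\|X_0\|+c_0hr^{k_0})$. Since $r^{k_0}\|X_{k_0}\|\le\|X\|_r$, Lemma 3.4 gives (3).

Finally, $\psi_j\le K^2$, so the number of nodes is
$$N+\tfrac12mM+m\sum_{j\le n}n_j(j+1)\le CmK^3n^3.$$
Here $n=R_K^8$ and $R_K\le2\cdot4^KN^{10}$, which proves the size bound. □

### 3.3. The number of relays

The exponential size is unavoidable, whatever the topology and the penalty.

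**Theorem 3.6.** Let $N\ge3$. Suppose that a network and a penalty give bounded iterates, from all initial estimates, for every static game $F(x)=Jx$ with $J$ regular that satisfies Assumption 2 with constants $\ell,\mu$. Then
$$V\ge\tfrac16e^{\kappa/720}.$$

*Proof.* Let $\ell=1$. We may assume $\kappa\ge400$, since otherwise the bound is below $1$. Give players $4,\dots,N$ the costs $x_i^2/2$. For the first three players take
$$J=\tfrac14\mathbf 1\mathbf 1^T-tI+\epsilon\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad0\le t\le\tfrac18,\quad\mu\le\epsilon\le\tfrac12 .$$
This matrix is normal, with eigenvalues $\frac34-t$ and $-t\pm i\sqrt3\epsilon$. It is regular and satisfies Assumption 2.

Restrict $Z$ to these three players, and let $\Delta$ be its diagonal part. Put
$$W=cI+\tfrac14Z-t\Delta,\qquad z=(Z_{23},Z_{13},Z_{12})^T.$$
The determinant formula for a symmetric plus a skew matrix of order three, together with Lemma 3.3(a), gives
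$$\det W+\epsilon^2z^TWz\ne0\qquad(|1-s|<1,\ \mu\le\epsilon\le\tfrac12).\tag{8}$$

For $0<s\le1$, let $\Gamma=\Delta^{-1/2}Z\Delta^{-1/2}$, which is a correlation matrix. Let $B(s)=c\Delta^{-1}+\frac14\Gamma$, and let $b(s)>0$ be its least eigenvalue. We claim that
$$b(s_0)\le\tfrac18,\quad s_0\le s\le\min(1,\tfrac32s_0)\quad\Longrightarrow\quad b(s)\le b(s_0)+6\mu.\tag{9}$$

Take $t=b(s_0)$, so that $\det W(s_0)=0$. By (8),
$$\phi=\frac{\det W+\mu^2z^TWz}{\mu^2(4\det W+z^TWz)}$$
is holomorphic on $|s-s_0|<s_0$, omits $(-\infty,0]$, and equals $1$ at $s_0$. Thus $\sqrt\phi$ has positive real part. The Schwarz lemma gives $|\phi|\le9$ for $|s-s_0|\le s_0/2$. For real such $s$ we have $0<\phi\le9$, and hence
$$|\det W|\le\frac{8\mu^2}{1-36\mu^2}|z^TWz|\le12\mu^2|z^TWz|.$$
Now $W=\Delta^{1/2}(B-tI)\Delta^{1/2}$ and $\Delta^{1/2}z=\sqrt{\det\Delta}\,(\Gamma_{23},\Gamma_{13},\Gamma_{12})^T$. Therefore
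$$|\det(B-tI)|\le36\mu^2\|B-tI\|.$$
So $B(s)$ has an eigenvalue within $6\mu$ of $t$, which proves (9).

Next let $s_1=V^{-3}/100$ and $x(s)=2m_{\mathcal H}cs$. For $s\le s_1$, (1) shows that $2m_{\mathcal H}sZ-\mathbf 1\mathbf 1^T$ is positive semidefinite with norm at most $10^{-4}$. Using $\Gamma\succeq0$ and the test vector $\mathbf e_1-\mathbf e_2$, we obtain
$$\frac{x(s)}{1+10^{-4}}\le b(s)\le x(s)+10^{-4}.$$
If $x(s_1)\ge0.06$, then $b$ increases by more than $0.019>6\mu$ between the points where $x=0.04$ and $x=0.06$. This contradicts (9). Hence $b(s_1)<\frac1{16}$.

We may therefore apply (9) $\lfloor\kappa/96\rfloor$ times, starting from $s_1$, while keeping $b\le\frac18$. But $b(1)>\frac14$, because $\Gamma(1)=I$. Consequently $(3/2)^{\lfloor\kappa/96\rfloor}s_1<1$. This gives $150V^3>(3/2)^{\kappa/96}$, and the theorem follows. □

### 3.4. Networks for a given quadratic game

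For nonzero vectors $b_1,\dots,b_n\in\mathbb R_+^N$, put $B=\sum_lb_lb_l^T$ and
$$Y_p=\operatorname{diag}(B\mathbf 1)-\sum_{l\le p}b_lb_l^T,\qquad p=0,\dots,n.$$
We call the polygonal path through $Y_0,\dots,Y_n$ a *merging path*. It runs from a diagonal matrix to a weighted Laplacian.

**Theorem 3.7.** For a regular matrix $J$, the following are equivalent.

(i) On some network, Algorithm 3.1 tracks the games $Jx-a(t)$ for every sufficiently small $c>0$.

(ii) On some merging path, $\det(J\circ\operatorname{adj}Y)$ never vanishes.

Condition (ii) involves only real $N\times N$ matrices. The proof shows that purely oscillatory instability at small penalties can always be removed by changing the network.

*Proof.* (i)⇒(ii). By Lemma 3.3(a) and Hurwitz's theorem, $\chi_0$ has no zero in $|1-s|<1$, since $\chi_0(1)\neq0$.

For $0<s<1$, the matrix $G(s)$ is a positive multiple of $\xi D-A$, where $\xi=(1+s^2)/(1-s^2)$. Let $Y(\xi)$ be the Schur complement of $\xi D-A$ onto the players. Then $Y(1)$ is the Laplacian of a connected weighted graph, so $\operatorname{adj}Y(1)$ is a positive multiple of $\mathbf 1\mathbf 1^T$. Thus $\det(J\circ\operatorname{adj}Y(\xi))\ne0$ for all $\xi\ge1$.

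With subscripts $P$ for players and $R$ for relays, we have
$$Y'(\xi)=H^TDH,\qquad H=\begin{pmatrix}I\\(\xi D-A)_{RR}^{-1}A_{RP}\end{pmatrix}.$$
The matrix $H$ is entrywise nonnegative. Finite sums of matrices $bb^T$ with $b\ge0$ form a closed convex cone [1], so every increment of $Y$ is such a sum. A fine partition of $[1,\Xi]$ now gives a polygonal path from $Y(1)$ to $Y(\Xi)$, with steps $bb^T$, on which the determinant does not vanish.

The off-diagonal entries of $Y(\Xi)$ are nonpositive and bounded in $\Xi$. Cancel them by adding multiples of $(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^T$. These last segments lie within $O(1)$ of $\Xi D_{PP}$, so the determinant does not vanish on them for large $\Xi$. The reversed path starts at a diagonal matrix and ends at a matrix with zero row sums. It is therefore a merging path.

(ii)⇒(i). Choose $\delta>0$ such that the determinant is nonzero at all complex matrices within $\delta$ of the path. Replacing $b_l$ by $k$ copies of $b_l/\sqrt k$ does not change the path. After this splitting and a small perturbation, we may assume that every $b_l$ has positive rational entries and $\|b_l\|^2\le\delta/8$, and that the determinant is nonzero within $\delta/2$ of the new path.

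For large $\beta$, apply Lemma 3.2 to $\varphi=\beta^5/(\beta^4+\xi^2)$ with sufficiently many terms, and round the coefficients to positive rationals. We obtain
$$\Psi_\beta=\sum_j\frac{\psi_j\sigma}{\sigma^2+j}=\frac{\beta^3}{\sigma+\beta^2}+O\Big(\frac{\beta}{|\sigma|}+1\Big),\qquad\psi_1\ge\frac\beta2 .$$
We claim that, as $\beta\to\infty$ and uniformly on $\operatorname{Re}\sigma\ge\frac14$,
$$\theta_\beta:=\frac{(\sigma-1/\sigma)^2}{(\sigma+1/\sigma)(\sigma+1/\sigma+\Psi_\beta)}=\frac{\sigma}{\sigma+\beta}+o(1).\tag{10}$$
It suffices to check this along sequences. If $|\sigma|\to\infty$, then $\Psi_\beta-\beta=o(|\sigma+\beta|)$, which gives (10). If $\sigma$ stays bounded, then $\operatorname{Re}\Psi_\beta\ge\psi_1\operatorname{Re}\frac{\sigma}{\sigma^2+1}\to\infty$, and both sides tend to zero.

Fix a small $\epsilon>0$. Choose $\beta_1$ so large that the error in (10) is at most $\epsilon$ for $\beta\ge\beta_1$, and let $\beta_{l+1}=\beta_l/\epsilon^2$.

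Introduce a relay for each $l$, and write $|b_l|=\mathbf 1^Tb_l$. Join it to player $i$ by $M|b_l|b_{li}$ links, and give it brooms with total contribution $M|b_l|^2\Psi_{\beta_l}$. For a suitable $M$, all these multiplicities are integers. By (5),
$$Z^{-1}=M(\sigma+1/\sigma)\Big[\operatorname{diag}(B\mathbf 1)-\sum_l\theta_{\beta_l}b_lb_l^T\Big].$$

For each $\sigma$ there is an index $p$ such that $|\theta_{\beta_l}-1|\le2\epsilon$ for $l<p$ and $|\theta_{\beta_l}|\le2\epsilon$ for $l>p$. Moreover, $|\theta_{\beta_p}|\le2$. For small $\epsilon$, the bracket is thus within $\delta/2$ of $Y_{p-1}$. Hence $\chi_0(s)\ne0$ for $|1-s|\le1$, $s\ne0$.

By (1), the function $s^N\chi_c(s)$ is jointly continuous in $c$ and $s$ on the closed disc. At $s=0$ it equals $\det J/(2m_{\mathcal H})^N\ne0$. It therefore has no zero for small $c$, and Lemma 3.3(b) applies. □

For three players the criterion is explicit, and no other choice of penalty does better.

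**Corollary 3.8.** Let $N=3$ and let $J$ be regular. Some network and some penalty track the games $Jx-a(t)$ if and only if $\Lambda J$ has no eigenvalue in $(-\infty,0]$ for some positive diagonal matrix $\Lambda$.

*Proof.* For sufficiency, use the single vector $b=(\Lambda_{ii}J_{ii})_i$ in Theorem 3.7. On the path $Y=|b|\operatorname{diag}(b)-tbb^T$, for $t<1$,
$$|b|\,J\circ Y^{-1}=\Lambda^{-1}+\frac{t}{(1-t)|b|}J.$$
This matrix is nonsingular. At $t=1$, the adjugate is a nonzero multiple of $\mathbf 1\mathbf 1^T$.

For necessity, let $0<s<1$. Then $Z$ is positive definite with positive entries, and $Z^{-1}$ has nonpositive off-diagonal entries. For $\{i,j,k\}=\{1,2,3\}$, it follows that
$$v_i^2:=Z_{ij}Z_{ik}/Z_{jk}\le Z_{ii}.$$
Taking $v_i>0$, we have $v_iv_j=Z_{ij}$. Hence
$$cI+J\circ Z=\operatorname{diag}(v)\,(J+\operatorname{diag}\delta)\,\operatorname{diag}(v),\qquad\delta_i=\frac{c+J_{ii}(Z_{ii}-v_i^2)}{v_i^2}>0.$$
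As $s\to0$, (1) gives $\delta\to0$. As $s\to1$, we have $\delta_1\delta_2\ge c^2/Z_{12}^2\to\infty$.

By Lemma 3.3(a) and $\chi_c(1)>0$, the polynomial $q(\delta)=\det(J+\operatorname{diag}\delta)$ is positive along this curve. In particular, $\det J>0$. It remains to find $\delta>0$ with $q(\tau\delta)>0$ for all $\tau\ge0$, since then $\Lambda=\operatorname{diag}(\delta)^{-1}$ works.

Let $M_i$ be the principal minor of $J$ that omits $i$. Then
$$q(\delta)=\det J+\sum_iM_i\delta_i+\pi(\delta),\qquad\pi(\delta)=\delta_1\delta_2\delta_3\Big(1+\sum_i\frac{J_{ii}}{\delta_i}\Big).$$
If some $M_i\ge0$, say $M_1\ge0$, take $\delta=(1,\epsilon,\epsilon)$. Then $q(\tau\delta)\ge\det J-|M_2+M_3|\epsilon\tau+J_{33}\epsilon\tau^2$, which is positive for all $\tau$ when $\epsilon$ is small.

Otherwise, on the simplex $\Sigma=\{\delta\ge0:\sum_i|M_i|\delta_i=1\}$ and for $\tau>\det J$, consider
$$\omega(\delta,\tau)=\frac{\pi(\tau\delta)}{\tau-\det J}.$$
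Note that $q(\tau\delta)>0$ exactly when $\omega>1$.

Up to a positive factor, $\pi$ is the third elementary symmetric function of $(\delta_1/J_{11},\delta_2/J_{22},\delta_3/J_{33},1)$. The cube root of that function is concave on the nonnegative orthant [10]. So $\omega$ is quasiconcave in $\delta$. It is quasiconvex in $\tau$, being a convex function divided by a positive affine one.

The curve above meets every set $\tau\Sigma$, so $\max_\delta\omega>1$ for each $\tau$. This maximum is continuous and tends to infinity at both ends of $(\det J,\infty)$. Sion's minimax theorem [15] now gives $\delta\in\Sigma$ with $\inf_\tau\omega>1$.

Replacing $\delta$ by $(1-\epsilon)\delta+\epsilon\delta^0$, with $\delta^0\in\Sigma$ positive, multiplies $\omega$ by at least $(1-\epsilon)^3$. We may therefore take $\delta>0$. For $\tau\le\det J$, the inequality $q(\tau\delta)>0$ is immediate. □

## 4. EXAMPLES

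Both examples are verified exactly, without simulation.

**Example 1: relays succeed where no penalty does.** Let $\mathcal G$ be a triangle and, with indices modulo 3, let
$$f_i^t=\tfrac12x_i^2+x_i\big(2x_{i+1}+3x_{i+2}-a_i(t)\big).$$
The matrix $J$ is normal, with eigenvalues $6$ and $\nu=-\frac32\pm\frac{\sqrt3}2i$. Gradient play is unstable. Nevertheless, Assumption 2 holds with $\ell=6$ and $\mu=\sqrt3/2$, so Theorem 3.5 applies.

On the triangle without relays,
$$Z=\frac{s}{s^2+3}I+\frac{1-s^2}{4s(s^2+3)}\mathbf 1\mathbf 1^T.$$
With $z=1/s$, the zeros of $\chi_c$ belonging to $\nu$ solve
$$\nu z^3+12cz^2+(4-\nu)z+4c=0.$$
Put $\eta=-1/\nu$, whose argument is $\pm\pi/6$. The derivative of the cubic vanishes at
$$z=4c\eta+\sqrt{16c^2\eta^2+(1+4\eta)/3},$$
which has real part greater than $1/\sqrt3$. By the Gauss–Lucas theorem, the cubic has a root with $\operatorname{Re}z>\frac12$, that is, with $|1-s|<1$. By Lemma 3.3(a), the ADMM has unbounded trajectories for every $c>0$.

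**Example 2: four players escape the spectral condition.** Let
$$J_\vartheta=\begin{pmatrix}A_1&\vartheta A_2\\\vartheta A_2&A_1\end{pmatrix},\qquad A_1=\begin{pmatrix}1&-3\\0&1\end{pmatrix},\qquad A_2=\begin{pmatrix}-2&4\\1&-2\end{pmatrix}.$$
Since $\det(A_1+xA_2)=1-x$, we have $\det J_\vartheta=1-\vartheta^2$.

All principal minors of order three of $J_1$ equal $-1$. Hence $\det(J_1+\operatorname{diag}\delta)<0$ on a small simplex $\{\delta\ge0:\sum_i\delta_i=\epsilon\}$. Fix $\vartheta<1$ so close to $1$ that this inequality persists. Then $\Lambda J_\vartheta$ has a negative real eigenvalue for every positive diagonal $\Lambda$. No rescaling of the costs satisfies Assumption 2.

Now take $b_1=R(1,1,0,0)^T$, $b_2=R(0,0,1,1)^T$ and $b_3=\mathbf 1$. On the first two segments of the merging path, $J_\vartheta\circ Y^{-1}$ is triangular with a positive diagonal. On the third segment, $Y=Y_2-t\mathbf 1\mathbf 1^T$. With $u=(1,1,-1,-1)^T$,
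$$16(1-t)Y^{-1}=\mathbf 1\mathbf 1^T+(1-t)uu^T+O(R^{-2})$$
uniformly in $t<1$. The entrywise product of $J_\vartheta$ with the leading term has determinant
$$(2-t)^4\Big(1-\frac{\vartheta^2t^2}{(2-t)^2}\Big)\ge1-\vartheta^2.$$
At $t=1$, the adjugate is a positive multiple of $\mathbf 1\mathbf 1^T$. For large $R$, Theorem 3.7 therefore gives a network that tracks this game.

## 5. CONCLUSION

The graph affects which equilibria the ADMM can track, as well as how fast it tracks them. Relays allow it to handle all games under Assumptions 2 and 3, and for a fixed number $N\ge3$ of players this takes $e^{\Theta(\kappa)}$ nodes. For regular quadratic games, merging paths describe exactly what networks achieve with small penalties.

These results describe the reach of one algorithm. We have not optimized the constants in (3), and the networks are too large to be practical. The lower bound does not concern other methods, such as those that use Jacobians. Constrained actions, and a criterion for arbitrary penalties when $N\ge4$, remain open.

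## 6. APPENDIX

We prove Lemma 3.4 in four steps.

**Step 1: Elimination of the relays.** The matrix $G_{RR}$ has a positive definite Hermitian part on the closed disc away from $s=0$. At $s=0$, the matrix $sG_{RR}=L_{RR}$ is invertible. Hence $G_{RR}^{-1}$ and $G_{RR}^{-1}G_{RP}$ are stable, and it suffices to bound the player rows $X_P$.

Put $\hat U'=\hat U_P-G_{PR}G_{RR}^{-1}\hat U_R$, which is a stable image of $\hat U$. By (4) and (5),
$$\big[\Psi D_0+M(\sigma L_0+Q_0/\sigma)\big]\hat X_P=\hat U'-c^{-1}\operatorname{diag}(\hat g),\qquad\Psi=\sum_{j\le n}\frac{2n_j(j+1)\sigma}{\sigma^2+j}.\tag{11}$$

Define the mean error $y=X_P^TD_0\mathbf 1/m$, the disagreement $E=X_P-\mathbf 1y^T$, and $z=cU'^T\mathbf 1$. Summing the rows of (11) gives
$$T\hat y=\hat z-\hat g,\qquad T=cm(2M/\sigma+\Psi).\tag{12}$$
Since $\operatorname{Re}T\ge0$, the function $\rho=1/(1+T)$ is stable and $|\rho|\le1$ on the closed disc.

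Conjugate (11) by $D_0^{-1/2}$. On an eigenvector of the normalized Laplacian with eigenvalue $\lambda'\in[\lambda,2]$, it acts by the scalar $\Psi+M(\lambda'\sigma+(2-\lambda')/\sigma)$. This scalar has real part at least $M\lambda/4$. Thus $\hat E$ is obtained from the right side of (11) by a stable map of norm at most $4/(M\lambda)$ on the disc. For $r$ close to $1$,
$$\|E\|_r\le\gamma\|g\|_r+C'\|U\|_r,\qquad\gamma=\frac8{cM\lambda}\le\frac{16m}{\lambda KR}\le\frac{16}{K\sqrt{R_K}}.\tag{13}$$

**Step 2: The function $\rho$ varies slowly with frequency.** Lemma 3.2 and the rounding of $M$ and $n_j$ give
$$|T-T_0|\le C\Big(\frac{K^2}{|\sigma|}+\frac{K^2}{R_K^2}+cmn^2\Big)\le C\Big(\frac{K^2}{|\sigma|}+\frac1K\Big).$$
We have $\rho-\rho_0=\rho\rho_0(T_0-T)$ and $|\rho_0|\le\min(1,|\sigma|/(KR))$. Since $R\ge2^K$, it follows that $|\rho-\rho_0|\le C/K$.

On the right half-plane,
$$|\sigma\rho_0'(\sigma)|\le\frac1K\sum_p\frac{|\sigma|R_p}{|\sigma|^2+R_p^2}\le\frac4K,\qquad|1-\rho_0(\sigma)|\le\frac1K\sum_p\sqrt{\frac{R_p}{|\sigma|}}.$$
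For $\zeta=e^{i\omega}$ with $0<|\omega|\le\pi$, the product $|\sigma\omega|$ lies between two positive absolute constants. Integrate the first bound along an arc from $\sigma$ to $|\sigma|$ and then along the real axis. For every $x>0$ we obtain
$$|\rho-\rho_0(x)|\le\frac CK\big(1+|\log(x|\omega|)|\big),\qquad|\rho-1|\le\frac CK\big(1+\sqrt{R_K|\omega|}\big).\tag{14}$$

**Step 3: A weighted inequality.** Write $R_K=2^P$, and define
$$\delta_q=2^{-q/2}(1-\zeta^{2^q}),\quad\theta_q=\rho_0(2^q)\quad(0\le q\le P),\qquad\delta_{P+1}=2^{-P/2},\quad\theta_{P+1}=1.$$
All $\theta_q$ lie in $[0,1]$. On the unit circle,
$$\sum_q|\delta_q|^2\ge\frac2\pi\max(|\omega|,2^{-P}).$$
Indeed, use the term $P+1$, and also a term $q\le P$ with $\pi/2<2^q|\omega|\le\pi$ whenever one exists.

Put $x_q=2^q|\omega|$. By (14),
$$\sum_{q\le P}|\delta_q|^2|\rho-\theta_q|^2\le\frac{C|\omega|}{K^2}\sum_q\frac{\min(4,x_q^2)}{x_q}(1+|\log x_q|)^2\le\frac{C|\omega|}{K^2}.$$
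The term $P+1$ is at most $CK^{-2}(2^{-P}+|\omega|)$. Hence
$$\sum_q|\delta_q|^2|\rho-\theta_q|^2\le\frac C{K^2}\sum_q|\delta_q|^2.\tag{15}$$
Both sides are continuous, and the right side is positive. After doubling $C$, (15) also holds on $|\zeta|=r$ for $r$ close to $1$. We further require $|\rho|\le2$ on that circle and $r^{R_K}\le2$.

Define $[u]^2=\sum_q\|\delta_qu\|_r^2$. Then
$$\|u\|_r\le\sqrt{R_K}\,[u],\qquad[u]\le5\|u\|_r.\tag{16}$$

**Step 4: The nonlinear estimate.** Put $u_k=y_k-F_k(y_k)$ and $e_k=g_k-F_k(y_k)$, and extend all sequences by zero to $k\le0$. The Lipschitz bound, applied row by row, gives $\|e_k\|\le\|E_k\|$. By (12),
$$y=\rho(u-e+z),\qquad g=(\rho-1)(u-e)+\rho z.\tag{17}$$
Thus $\|g\|_r\le3\|u\|_r+3\|e\|_r+2\|z\|_r$. Since $\gamma\le\frac16$, inequalities (13) and (16) yield
$$\|e\|_r\le6\gamma\|u\|_r+C'\|U\|_r\le\frac{96}K[u]+C'\|U\|_r.\tag{18}$$

For a fixed $k$, let $\Delta u$ be the increment of $\mathrm{id}-F_k$ corresponding to an increment $\Delta y$. By (7),
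$$\|\Delta u\|\le2\|\Delta y\|\le6\kappa\|\Delta y-\theta\Delta u\|\qquad(0\le\theta\le1).$$
Apply this to the pair $y_k,y_{k-2^q}$ with $\theta=\theta_q$, and to the pair $y_k,0$ with $\theta=1$. Replacing $F_k(y_{k-2^q})$ by $F_{k-2^q}(y_{k-2^q})$ causes an error of at most $2^q\varepsilon$. This error vanishes unless $2^q<k<k_0+2^q$. Taking weighted norms over $k$ and $q$ gives
$$[u]\le6\kappa\Big(\sum_q\|\delta_q(y-\theta_qu)\|_r^2\Big)^{1/2}+C'\varepsilon r^{k_0}.$$

By (17), $y-\theta_qu=(\rho-\theta_q)u+\rho(z-e)$. Using Parseval's identity with (15), and then (16) and (18), we obtain
$$[u]\le\frac{C\kappa}K[u]+C'\big(\|U\|_r+\varepsilon r^{k_0}\big).$$
The constant $C$ does not depend on $C_0$. Fix $C_0\ge\max(96,2C)$. Since $\|X\|_r<\infty$, the quantity $[u]$ is finite, and the first term on the right can be absorbed. Now (16), (18), (17) and (13) bound $u$, $e$, $y$, $g$ and $E$ in turn. Step 1 bounds the relay rows. □
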